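# A Short Proof of Networked Supervisor Synthesis for Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A supervisor connected to its plant by a network acts on late information, and its commands arrive late. Rashidinejad, Reniers, and Fabian formulated this control problem for finite timed plants and channels of constant delay and finite capacity. They stated that their algorithm yields a controllable, nonblocking, time-lock free, and maximally permissive supervisor. This paper proves these four guarantees, under the same definitions, for a simpler algorithm, using one short lemma. A change of algorithm is necessary: a six-state plant refutes maximal permissiveness of the original one, and a second plant, with zero observation delay, refutes the other three guarantees. The new algorithm needs neither of the two original assumptions and returns a supervisor whenever a proper one exists. The result extends to requirements given as finite automata.

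**Index Terms**—Discrete-event systems, communication delays, supervisory control, partial observation, maximal permissiveness.

## I. Introduction

Control over a network separates the moment at which an event is commanded from the moments at which it is executed and observed. Supervisory control of discrete-event systems [2] conventionally treats these three moments as one. In a timed discrete-event system (TDES) [3], the gaps between them can be counted in occurrences of a clock event, *tick*.

In [1], Rashidinejad, Reniers, and Fabian introduce a networked supervisory control (NSC) framework for TDES. Their main result, Theorems 1–4 of [1], is that a synthesized supervisor provides four properties:

1) *Nonblockingness.* A marked state always remains reachable.
2) *Time-lock freeness.* A further *tick* always remains reachable.
3) *Controllability.* Uncontrollable events are never prevented, and *tick* is withheld only when another event can preempt it.
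4) *Maximal permissiveness.* Every plant behavior allowed by some supervisor with the first three properties is retained.

Their method builds a model that predicts which commands will be useful, prunes it, and projects it onto the events of the supervisor. Ten lemmas and a corollary support the proofs, mostly by relating this model to the actual closed loop.

The tools used here come from control under partial observation. Normality is due to Lin and Wonham [4], and supremal normal sublanguages are computed on automata by Cho and Marcus [5]. In [6], supremal sublanguages are computed for conjunctions of properties. Solving a problem of imperfect information on sets of possible states is also standard for games [7], and a reduction of partial-observation synthesis to full observation is given in [8].

The closest networked work is [9], which extends [10]. There, the channels are made part of the plant, and existing algorithms for normal supervisors are then invoked. Delays in [9] are counted in plant events, whereas the problem of [1] also involves preemption of *tick* and time-lock freeness. Forcing does require care under partial observation: for the different forcing mechanism of [11], a greatest supervisor need not exist.

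Absorbing the channels into the plant and deleting state estimates are thus known ideas. This paper adds the following.

1) *A short proof.* Each of the first three properties asks that certain continuations exist. These continuations remain available under a more permissive supervisor, so one argument handles all three. No prediction model, backward propagation along uncontrollable events, or theorem on supremal languages is needed.

2) *A correction.* Theorems 1–4 of [1] are false for the algorithm printed there (Examples 1 and 2, the latter with zero observation delay). They are therefore proved here for a replacement algorithm. The closed loop, the four properties, and the class of competing supervisors are unchanged.

3) *A stronger conclusion.* The assumptions of [1] on initial *ticks* and on control channel capacity are dropped. Moreover, the algorithm fails only when the problem has no solution.

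Section II states the problem, Section III solves it, and Section IV adds requirements. Section V concludes. The lemma, the proofs, and the verification of the examples are in the appendices.

## II. Basic NSC Problem

### A. Timed Discrete-Event Systems

Automata are deterministic, with partial transition functions, and $\delta(a,w)!$ means that $\delta(a,w)$ is defined. The language $L(H)$ of an automaton $H$ is the prefix-closed set of words executable from its initial state. An automaton is *nonblocking* if a marked state can be reached from every reachable state. It is *time-lock free* (TLF) if a word ending in *tick* can be executed from every reachable state.

The plant is a finite automaton $G=(A,\Sigma_G,\delta_G,a_0,A_m)$ with $\Sigma_G=\Sigma_a\cup\{tick\}$. The set $\Sigma_a$ of *active* events is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. A subset $\Sigma_{for}\subseteq\Sigma_a$ is *forcible*.

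### B. NSC Framework

Each $\sigma\in\Sigma_c$ has a new *command* event $\sigma_e\in\Sigma_e$, and each $\sigma\in\Sigma_a$ has a new *observed* event $\sigma_o\in\Sigma_o$. A *networked supervisor* is an automaton $NS=(Y,\Sigma_{NS},\delta_{NS},y_0,Y_m)$, not necessarily finite, with $\Sigma_{NS}=\Sigma_e\cup\Sigma_o\cup\{tick\}$. The projections $P$ and $P_G$ erase the events outside $\Sigma_{NS}$ and $\Sigma_G$, respectively.

The control and observation channels have delays $N_c,N_o$ and capacities $L_{max},M_{max}$, all nonnegative integers.

**Definition 1 (Open Loop).** The automaton $C$ has the finite set $X$ of states $x=(a,m,l)$. Here $a\in A$, $m$ is a multiset of at most $M_{max}$ pairs from $\Sigma_a\times\{0,\dots,N_o\}$, and $l$ is a list of at most $L_{max}$ pairs from $\Sigma_c\times\{0,\dots,N_c\}$. In the initial state $x_0$, the plant is at $a_0$ and both channels are empty. A state is marked if $a\in A_m$.

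The transition function $\delta_C$ follows five rules, in which insertion into a full channel has no effect.

1) A command $\sigma_e$ is always enabled. It appends $(\sigma,N_c)$ to $l$.
2) An event $\sigma\in\Sigma_c$ is enabled if $\delta_G(a,\sigma)!$ and $l$ begins with $(\sigma,0)$. It moves the plant, removes that entry, and inserts $(\sigma,N_o)$ into $m$.
3) An event $\sigma\in\Sigma_{uc}$ is enabled if $\delta_G(a,\sigma)!$. It moves the plant and inserts $(\sigma,N_o)$ into $m$.
4) The event *tick* is enabled if $\delta_G(a,tick)!$ and no entry of $m$ has counter $0$. It moves the plant, discards the entries of $l$ with counter $0$, and decreases all other counters by one.
5) An event $\sigma_o$ is enabled if $(\sigma,0)\in m$. It removes one copy of that pair. ∎

The *closed loop* is the synchronous product $NS\|C$. Its states are pairs $(x,y)$, marked when both components are. Events of $\Sigma_{NS}$ are executed jointly, and active events move $x$ alone. Rule by rule, this is the asynchronous composition of [1, Definition 7]. By the definition of the product,

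$$L(NS\|C)=\{w\in L(C)\mid P(w)\in L(NS)\},\tag{1}$$

and such a word $w$ leads to $\big(\delta_C(x_0,w),\,\delta_{NS}(y_0,P(w))\big)$. The plant is then at $\delta_G(a_0,P_G(w))$.

The events that may preempt *tick* form the set $\Sigma_p=\Sigma_{for}\cup\Sigma_e\cup\Sigma_o$.

**Definition 2 (Timed Networked Controllability [1]).** $NS$ is *controllable* if, whenever $w\in L(NS\|C)$, $\sigma\in\Sigma_{uc}\cup\{tick\}$, and $P_G(w)\sigma\in L(G)$:

1) $w\sigma\in L(NS\|C)$, or
2) $\sigma=tick$ and $w\sigma'\in L(NS\|C)$ for some $\sigma'\in\Sigma_p$. ∎

A supervisor is *proper* if it is controllable and its closed loop is nonblocking and TLF.

**Definition 3 (Timed Networked Maximal Permissiveness [1]).** A proper $NS$ is *maximally permissive* if $P_G(L(NS'\|C))\subseteq P_G(L(NS\|C))$ for every proper $NS'$. ∎

### C. Problem Formulation

Given the plant, the delays, and the capacities, the *basic NSC problem* asks for a proper and maximally permissive networked supervisor.

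### D. Motivating Examples

Two examples show why Algorithm 1 of [1], called the *original algorithm* below, has to be replaced. Both satisfy the two assumptions of [1]: at least $N_c$ *ticks* precede any controllable event, and no segment of a plant word with fewer than $N_c$ *ticks* contains more than $L_{max}$ controllable events. Appendix C verifies the claims.

**Example 1 (Loss of Permissiveness).** Let $\Sigma_c=\{c,d\}$, $\Sigma_{uc}=\{u\}$, $\Sigma_{for}=\varnothing$, $N_c=N_o=1$, and $L_{max}=M_{max}=2$. The plant starts at $0$ and has the transitions

$$0\xrightarrow{tick}1\xrightarrow{d,\;u}2\xrightarrow{tick}3\xrightarrow{c}4,\qquad 1\xrightarrow{c}5.$$

States $4$ and $5$ are marked and have *tick* self-loops. The original algorithm returns a supervisor that excludes the plant word $tick\,c$. A proper supervisor allows this word by sending $c_e$ in each of the first two time units. This refutes Theorem 4 of [1].

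**Example 2 (Deadlock).** Let $\Sigma_c=\varnothing$, $\Sigma_{uc}=\{u,p_1,p_2,p_3,f\}$, $\Sigma_{for}=\{f\}$, $N_o=0$, $N_c=L_{max}=1$, and $M_{max}=3$. For $i=1,2,3$, the plant has the paths

$$a_0\xrightarrow{p_i\,u}b_{i-1},\qquad a_0\xrightarrow{u\,p_i}b_i,\qquad b_i\xrightarrow{tick\;p_i\;tick}g.$$

The intermediate states are new and distinct, except that the paths $u\,p_i$ share their first transition. From each of $b_0,\dots,b_3$, the event $f$ leads to $g$. From $b_0$, *tick* leads to a state with no outgoing transitions. Only $g$ is marked, and it has a *tick* self-loop.

The original algorithm returns a supervisor whose closed loop deadlocks at an unmarked state where the plant enables *tick*. This refutes Theorems 1–3 of [1].

## III. Networked Supervisory Control Synthesis

### A. Estimates and Good States

After seeing $s\in\Sigma_{NS}^*$, a supervisor knows that the open loop is in the *estimate*

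$$E(s)=\{\delta_C(x_0,w)\mid w\in L(C),\ P(w)=s\}.$$

The set $E(s\sigma)$ consists of the states reached from $E(s)$ by $\sigma$ followed by any number of active events. It therefore depends only on $E(s)$ and $\sigma$. The nonempty estimates thus form a finite automaton $O$, with initial state $y_0=E(\varepsilon)$ and transitions $E(s)\xrightarrow{\sigma}E(s\sigma)$. This is the usual observer, computed by the subset construction. All its states are declared marked.

**Definition 4 (Good State).** A closed-loop state $(x,y)$, with $x=(a,m,l)$, is *good* if the closed loop can execute from it:

- (T1) a word that takes the plant to $A_m$;
- (T2) a word that ends in *tick*;
- (T3) an event of $\Sigma_p\cup\{tick\}$, in case $\delta_G(a,tick)!$.

Otherwise, the state is *bad*. ∎

**Property 1 (Properness).** If $NS$ is proper, then every reachable state of $NS\|C$ is good. The converse holds if all states of $NS$ are marked.

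*Proof:* See Appendix B-A. ∎

### B. Synthesis

The algorithm starts from the observer and deletes estimates until no bad state is reachable.

**Algorithm 1** (input: the open loop $C$)

```
1: NS ← O
2: while NS‖C has a reachable bad state (x, y) do
3:     if y = y0 then return "no result"
4:     delete y and its incident transitions from NS
5: return NS
```

Line 2 is a graph search in a finite automaton. Any reachable bad state may be chosen.

**Theorem 1 (Solution of the Basic NSC Problem).** For every finite plant, constant delays, and finite capacities, Algorithm 1 terminates. It returns a supervisor if and only if a proper supervisor exists. For the returned $NS$:

1) $NS\|C$ is nonblocking;
2) $NS\|C$ is TLF;
3) $NS$ is controllable;
4) $L(NS'\|C)\subseteq L(NS\|C)$ for every proper $NS'$, so $NS$ is maximally permissive.

*Proof:* See Appendix B-B. ∎

### C. Possible Variants

Apart from Property 1, the proof uses one feature of T1–T3: each asks for an executable word from a set that depends only on $x$. Theorem 1 therefore holds in the following settings, with "proper" adjusted accordingly.

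*1) Obligatory observations:* Definition 2 does not itself forbid refusing an observation. To forbid it, add for each $(\sigma,0)\in m$ the test that $\sigma_o$ is executable.

*2) Non-forcible commands:* Remove these commands from $\Sigma_p$.

*3) Non-FIFO control channel:* In rule 2 of Definition 1, allow the entry $(\sigma,0)$ at any position of $l$.

## IV. Requirement Automata

A requirement is a finite automaton $R=(Q,\Sigma_R,\delta_R,q_0,Q_m)$ with $\Sigma_R\subseteq\Sigma_G$. A word is *legal* if its projection onto $\Sigma_R$ belongs to $L(R)$. A closed loop is *safe* if all its words are legal.

As in [1], form $R^\bot$ by directing every undefined transition of $R$ to a new unmarked state $q_d$ with no outgoing transitions. Let $G^R=G\|R^\bot$, with marked states $A_m\times Q_m$, and let $C^R$ be its open loop.

**Theorem 2 (Safety).** If Algorithm 1 returns $NS$ on input $C^R$, then $NS$ solves the basic NSC problem for $G^R$ and is proper for $G$. Both $NS\|C^R$ and $NS\|C$ are safe.

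If $Q_m=Q$ and some $NS'$ is proper for $G$ with $NS'\|C$ safe, then the algorithm does return a supervisor $NS$, and $L(NS'\|C)\subseteq L(NS\|C)$.

*Proof:* See Appendix B-C. ∎

The first part contains the guarantee of Theorem 5 of [1]. Safety depends only on $L(R)$, so the condition $Q_m=Q$ in the second part can always be arranged.

## V. Conclusions and Future Work

The basic NSC problem is solved by deleting estimates from the observer of the open loop. Properness is the exit condition of the loop, and maximal permissiveness holds because no estimate visited under a proper supervisor is ever deleted.

The observer can have up to $2^{|X|}$ states. The original algorithm also uses a subset construction, but only after pruning, and no gain in running time is claimed here. A question for future work is which commands can be discarded in advance without losing plant behavior.

## Appendix A: Technical Lemma

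**Lemma 1 (Visited Estimates).** Let $NS'$ be proper, $K=L(NS'\|C)$, and $V=\{E(P(w))\mid w\in K\}$. Let $NS$ be obtained from $O$ by deleting some states outside $V$. Then:

1) $K\subseteq L(NS\|C)$;
2) every reachable state $(x,y)$ of $NS\|C$ with $y\in V$ is good.

*Proof:* 1) Let $w\in K$. Since $K$ is prefix-closed, the run of $O$ on $P(w)$ stays in $V$. Hence $P(w)\in L(NS)$, and (1) gives $w\in L(NS\|C)$.

2) A word $v$ reaching $(x,y)$ satisfies $x=\delta_C(x_0,v)$ and $y=E(P(v))$, so $x\in y$. Since $y\in V$, also $y=E(P(w'))$ for some $w'\in K$. By the definition of $E$, there is a word $w\in L(C)$ with

$$P(w)=P(w')\quad\text{and}\quad\delta_C(x_0,w)=x.$$

By (1), $w\in K$. This word leads $NS\|C$ to $(x,y)$. It leads $NS'\|C$ to a state $(x,y')$, which is good by Property 1.

If a word $t$ is executable from $(x,y')$, then $wt\in K\subseteq L(NS\|C)$, so $t$ is executable from $(x,y)$. The two states share the component $x$. Hence the words that witness T1–T3 at $(x,y')$ also witness them at $(x,y)$. ∎

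## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

Nonblockingness implies T1 at all reachable states, and is equivalent to it when all supervisor states are marked. Time-lock freeness is T2 at all reachable states.

If a closed-loop word $w$ takes the plant to $a$, then $P_G(w)\sigma\in L(G)$ means $\delta_G(a,\sigma)!$. For $\sigma\in\Sigma_{uc}$, Definition 2 therefore always holds, by rule 3 of Definition 1. For $\sigma=tick$, it is T3 at all reachable states. ∎

### B. Proof of Theorem 1

Each pass through the loop stops the algorithm or deletes a state of the finite automaton $O$, so the algorithm terminates. If it returns $NS$, no reachable closed-loop state is bad. By Property 1, $NS$ is proper, which gives items 1–3.

Now let $NS'$ be any proper supervisor, with $V$ as in Lemma 1. As long as all of $V$ is present, part 2 of the lemma shows that line 2 selects some $y\notin V$. Hence no member of $V$ is ever selected or deleted. Since $y_0=E(\varepsilon)\in V$, the algorithm returns a supervisor. Part 1 of the lemma gives the inclusion in item 4, and applying $P_G$ gives maximal permissiveness. ∎

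### C. Proof of Theorem 2

Let $S$ be any supervisor. The automaton $R^\bot$ blocks no event before it enters $q_d$, and it enters $q_d$ exactly when the executed word becomes illegal. So $S\|C$ and $S\|C^R$ generate the same words up to and including a first violation. Thus one is safe if and only if the other is, and in that case their languages are equal.

Suppose they are safe. Along their common language, $G$ and $G^R$ enable the same events, so controllability and time-lock freeness mean the same for both plants. Nonblockingness for $G^R$ implies nonblockingness for $G$, and the converse holds if $Q_m=Q$.

Finally, a nonblocking $S\|C^R$ is safe, because no marked state can be reached once $q_d$ is entered. Hence every supervisor proper for $G^R$ is safe and proper for $G$, and the converse holds if $Q_m=Q$. Both parts now follow from Theorem 1 applied to $G^R$. ∎

## Appendix C: Verification of the Examples

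Theorems 1 and 2 do not depend on this appendix.

### A. The Original Algorithm

Let $G'$ be the determinization of $G$ with its uncontrollable events erased. The *networked plant* $NP$ of [1, Definition 10] is $C$ extended by a *look-ahead* state $a'$ of $G'$, initially the one reached by $tick^{N_c}$. Two rules change:

- A command $\sigma_e$ requires $\sigma$ to be enabled at $a'$, and moves $a'$ along $\sigma$.
- The event *tick* also requires that no controllable event be enabled at $a'$. It moves $a'$ along *tick* if possible.

Write $x\sim x'$ if $x$ and $x'$ are reached in $NP$ by words with the same image under $P$. Related states have the same look-ahead. Call a state *forcing* if it currently enables an event of $\Sigma_{for}\cup\Sigma_e$. Starting from $H=NP$, the original algorithm repeats the following steps.

1) Let $B$ consist of the states of $H$ that are blocking, are time-locked, or have lost their *tick* and are not forcing.
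2) Let $U$ be the least superset of $B$ that contains every state with a $\Sigma_a\cup\Sigma_o$ transition into $U$, and every non-forcing state with a *tick* into $U$.
3) If $U$ contains the initial state, fail. If $B$ is empty, return the observer of $H$.
4) For each $x\notin U$ and $\sigma\in\Sigma_e\cup\{tick\}$, test whether $\sigma$ leads from $x$ to a state related to a member of $U$. If so, delete $\sigma$ at every $x'\sim x$.
5) Remove $U$ and all unreachable states.

In [1], the *tick* clause of step 2 asks that $x$ share no enabled event of $\Sigma_{for}\cup\Sigma_e$ with any $x'\sim x$. Since $x\sim x$, this says that $x$ is not forcing. The order of the tests in step 4 is unspecified, and the arguments below cover every order.

### B. Example 1

The initial look-ahead is $\{1,2\}$, so the initial state enables only $c_e$ and $d_e$. After $c_e$, the look-ahead is $\{5\}$ forever. After $d_e$, it runs through $\{2\},\{3\},\{4\}$. The two branches and the initial state are therefore pairwise unrelated under $\sim$.

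In the $d_e$ branch, commands and *ticks* occur in the order $d_e\,tick\,c_e\,tick\,tick\cdots$. The plant executes $d$ or $u$ after the first *tick*, and $c$ after the second, reaching state $4$. No state of this branch is blocking or time-locked, and neither is the initial state. So $U$ lies within the $c_e$ branch.

In the $c_e$ branch, no further command can be sent. The word $c_e\,tick\,u$ reaches a blocking state, because the next *tick* discards the only command. The states reached by $c_e\,tick$ and by $c_e$ then also belong to $U$. Step 4 deletes the initial $c_e$ and leaves the $d_e$ branch intact, and the next round returns a supervisor. Under it, the control channel begins with $(d,0)$ whenever the plant is at $1$. The plant word $tick\,c$ is thus excluded.

Now let $NS'$ follow $c_e\,tick\,c_e\,tick^*$, with every state marked and every observed event self-looped at every state. After the first *tick*, the plant executes $c$ or $u$. In the first case it reaches $5$. In the second case, the second command is at the head of the channel after the next *tick*, and the plant reaches $4$.

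Each state of $NS'$ enables a command or *tick*, and accepts all observations. So T3 holds everywhere, and time can progress at $4$ and $5$. Hence $NS'$ is proper, and it allows $tick\,c$. ∎

The proof of Theorem 4 in [1] assumes that commands outside $NP$ are never executed by the plant. The second command of $NS'$ contradicts this.

The failure persists if the extra guard on *tick* is dropped, as it appears to be in Fig. 8 of [1]. Any supervisor confined to $P(L(NP))$ that allows $tick\,c$ must begin with $c_e$, and it then blocks after $c_e\,tick\,u$.

### C. Example 2

Here the look-ahead depends only on the number of *ticks* and restricts nothing. No observation is lost, and *tick* requires an empty observation channel.

Let $\beta_i$ be the state of $NP$ with the plant at $b_i$ and empty channels, and let $\gamma_i$ be its *tick* successor. Either of the words $p_i\,u$ and $u\,p_i$ can be observed in either order. Hence $\beta_i\sim\beta_j$ exactly when $|i-j|\le1$, and likewise for the states $\gamma_i$. Any other state related to one of these has a nonempty observation channel, so it has no incoming or outgoing *tick*.

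In the first round $B=U=\{\gamma_0\}$, since $f$ makes $\beta_0$ forcing. The test of step 4 can succeed only for *tick* at $\beta_0$ and $\beta_1$. Depending on the order, *tick* is deleted at exactly $\beta_0,\dots,\beta_k$, with $k=1$ or $k=2$. Every $\beta_i$ is still forcing and leads to $g$ through $f$. So $B$ is empty in the second round, and a supervisor is returned.

After $(p_{k+1})_o\,u_o$, this supervisor enables *tick*, because $\beta_{k+1}$ has kept it. It then accepts only $(p_{k+1})_o$, because $\gamma_k$ is no longer in $H$. The closed loop can nevertheless execute

$$p_{k+1}\;u\;(p_{k+1})_o\;u_o\;tick\;p_k,$$

which passes through $b_k$. The plant is now at an unmarked state and enables only *tick*. The pending observation of $p_k$ blocks *tick*, and the supervisor refuses that observation. No event is enabled, so nonblockingness, time-lock freeness, and controllability all fail. ∎
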